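\documentclass{amsart}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\numberwithin{equation}{section}

\begin{document}

\title[Generic phase retrieval by orthonormal bases]{Generic phase retrieval in $\ell^2$, in the operator norm, takes exactly three orthonormal bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many generic orthonormal bases are needed for phase retrieval in $\ell^2$, where generic refers to Baire category in the operator norm. In large finite dimensions the answer is two over $\RR$ and four over $\CC$. In $\ell^2$ it is three over both fields. Any three orthonormal bases, and any three tight fusion frames with finite dimensional subspaces, do phase retrieval after arbitrarily small rotations. On the other hand, the pairs of real orthonormal bases which do phase retrieval are nowhere dense. The reason is that there is an infinite real matrix, every small perturbation of which has a singular principal submatrix of index zero. Without tightness no redundancy is enough: in the operator norm, the frames doing norm retrieval are nowhere dense among all frames for $\ell^2$.
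\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

Phase retrieval for frames began with the theorem of Balan, Casazza and Edidin \cite{BCE} that a generic family of $m\ge 2n-1$ vectors does phase retrieval in $\RR^n$. The weaker notion of norm retrieval was introduced in \cite{BCCJW}. Akrami, Casazza, Hasankhani Fard and Rahimi \cite{ACHR} showed that for $n\le m\le 2n-2$ even the norm retrievable frames are not dense; see \cite{TH} for recent work on subspaces. So in $\RR^n$ density is decided by counting vectors. In $\ell^2$ they proved that norm retrieval is not dense, by looking near a single Riesz basis. This leaves open what happens near redundant frames, and what replaces the count $2n-1$. We answer the question for unions of orthonormal bases, and we show that among unrestricted frames no such count exists.

We begin with the notation and the background. The space $\ell^2$ is real or complex unless the field is specified. Its canonical basis is $\{e_i\}_{i=1}^\infty$, and $x\otimes y$ is the operator $z\mapsto\ip zy x$. The projection onto the coordinates in a set $S$ is $P_S$. The submatrix of $T$ with rows in $R$ and columns in $C$ is $T_{R,C}$. The Hilbert--Schmidt norm is $\|\cdot\|_{HS}$.

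\begin{definition}
A sequence $\Phi=\{\phi_i\}_{i=1}^\infty$ in $\ell^2$ is \textbf{Bessel} if its analysis operator $T_\Phi x=\{\ip x{\phi_i}\}_{i=1}^\infty$ is bounded on $\ell^2$. It is a \textbf{frame} if $T_\Phi$ is also bounded below, a \textbf{tight frame} if $T_\Phi$ is a nonzero multiple of an isometry, and a \textbf{Riesz basis} if $T_\Phi$ is invertible. Subspaces $W_i$ with projections $P_{W_i}$ and weights $v_i>0$ form a \textbf{tight fusion frame} if $\sum_i v_i^2P_{W_i}$ converges strongly to a nonzero multiple of $I$.
\end{definition}

\begin{definition}
A sequence $\Phi$ does \textbf{phase retrieval} if the numbers $|\ip x{\phi_i}|$ determine every $x$ up to a scalar of modulus one. It does \textbf{norm retrieval} if they determine $\|x\|$. For subspaces the numbers $\|P_{W_i}x\|$ are used instead.
\end{definition}

We will use one half of the complement property \cite{BCE,CCD} and of its analogue for norm retrieval \cite{HF}.

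\begin{lemma}\label{L:cp}
Let $x,y\ne0$, and assume that each $\phi_i$ is orthogonal to $x$ or to $y$. In the real case $\Phi$ fails phase retrieval. Over either field, if $\ip xy\neq0$, then $\Phi$ fails norm retrieval.
\end{lemma}

Indeed, $x+y$ and $x-y$ give the same measurements, and we may multiply $y$ by a scalar to make $\ip xy$ real.

\begin{definition}
The \textbf{operator distance} and the \textbf{quadratic distance} between Bessel sequences are
\[
\rho(\Phi,\Psi)=\|T_\Phi-T_\Psi\|,\qquad d(\Phi,\Psi)=\Big(\sum_i\|\phi_i-\psi_i\|^2\Big)^{1/2}.
\]
We write $\mathcal B_k$ for the set of $k$-tuples of orthonormal bases of $\ell^2$, and we regard a tuple as the single frame formed by all of its vectors.
\end{definition}

We have $\rho\le d\le\sum_i\|\phi_i-\psi_i\|$. The distance $d$ is used in \cite{BCCHT,CCD}, and the last one in \cite{ACHR}. The space $(\mathcal B_k,\rho)$ is the product of $k$ copies of the unitary group with the norm topology, and it is complete. A property is \textbf{generic} if it holds on a dense $G_\delta$ set for $\rho$.

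Two generic orthonormal bases of $\RR^n$ form a full spark frame, so they do phase retrieval. In $\CC^n$ four generic orthonormal bases do phase retrieval \cite{MV}, and no three do when $n\ge5$ \cite{CHST}. The question of whether three observables can determine a pure state goes back to Wright; see \cite{J}.

The earlier density results in $\ell^2$ are negative. Cahill, Casazza and Daubechies \cite{CCD} proved that phase retrieval can always be destroyed by a perturbation which is small for $d$. Neither phase retrieval \cite{BCCHT} nor norm retrieval \cite{ACHR} is dense near a Riesz basis. There are also positive examples. In \cite[Proposition 5.2]{BCCHT} three Riesz sequences doing real phase retrieval are built near three copies of $\{e_i\}$, and \cite[Problem 5.1]{BCCHT} asks about two bases. Pairs of real orthonormal bases doing phase retrieval do exist: sample real bandlimited functions at twice the Nyquist rate \cite{T,ADGT}, or see Example \ref{E:sot}. Our main theorem shows that such pairs are exceptional, and that three bases suffice even in the complex case.

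\begin{theorem}\label{T:main}
Let $\ell^2$ be real or complex.
\begin{enumerate}
\item If $k\ge3$, a generic element of $\mathcal B_k$ does phase retrieval. Moreover, every element of $\mathcal B_k$ is a limit, in the quadratic distance, of elements of $\mathcal B_k$ which do phase retrieval.
\item There is a set $\mathcal G\subset\mathcal B_2$, open and dense for $\rho$, all of whose elements fail phase retrieval. So does every element of $\mathcal B_2$ at finite quadratic distance from an element of $\mathcal G$.
\end{enumerate}
\end{theorem}

Orthogonality is essential in (1). The next theorem replaces the ``not dense'' of \cite{ACHR,BCCHT} by ``nowhere dense'', in the operator distance.

\begin{theorem}\label{T:nowhere}
Over either field, the Bessel sequences doing norm retrieval are nowhere dense for $\rho$. In particular, a generic frame for $\ell^2$ fails norm retrieval, and for every finite $k$ so does the union of $k$ generic Riesz bases.
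\end{theorem}

Section \ref{s:three} proves Theorem \ref{T:main}(1) in a stronger form for fusion frames, and Section \ref{s:nowhere} proves Theorem \ref{T:nowhere}. The hardest part is the real case of Theorem \ref{T:main}(2), which occupies Sections \ref{s:minors} and \ref{s:two}. The finite dimensional theory rests on the fact that a generic matrix has no vanishing minor. We show that this fails for infinite matrices. The minors are indexed by a Cantor set, and their values can contain zero in a way that no small perturbation removes. This is modelled on the persistent intersections of Cantor sets of Newhouse \cite{N} and the blenders of Bonatti and D\'iaz \cite{BD}, although we use no result from dynamics.

\section{Three tight fusion frames}\label{s:three}

It is convenient to treat tight frames and tight fusion frames together.

\begin{definition}
A \textbf{resolution} is a sequence $\{E_i\}_{i=1}^\infty$ of positive finite rank operators on $\ell^2$ with $\sum_iE_i=I$ strongly. A family of operators is \textbf{injective} if $X=0$ is the only self-adjoint trace class operator with $\tr(XE)=0$ for all $E$ in the family.
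\end{definition}

After scaling, a tight frame gives the resolution $\{\phi_i\otimes\phi_i\}$, and a tight fusion frame with finite dimensional subspaces gives $\{v_i^2P_{W_i}\}$. Injectivity was studied for frames in \cite{BCCT}. It implies phase retrieval, as one sees by taking $X=x\otimes x-y\otimes y$.

The first step is to find one operator which each of three unrelated resolutions almost measures. The convexity argument is the one used to construct quasicentral approximate units \cite{Arv}.

\begin{lemma}\label{L:cutoff}
Let $\{E_i^a\}_{i=1}^\infty$, $a=1,2,3$, be resolutions. Let $F$ be a finite dimensional subspace, $m\in\NN$ and $\eta>0$. Then there are a unit vector $f\perp F$, a self-adjoint operator $D$ with $Df=f$ and $D|_F=0$, and operators $D_a\in\spn\{E_i^a\}_{i>m}$, such that
\[
\|D_a\|\le1\quad\mbox{and}\quad\|D_a-D\|\le\eta\qquad(a=1,2,3).
\]
\end{lemma}

\begin{proof}
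Put $\epsilon=\eta/6$ and $S_n^a=\sum_{i\le n}E_i^a$. The pairs $(S_n^2-S_n^1,S_n^3-S_n^1)$ of compact operators are bounded and tend to zero strongly. The dual of the compact operators is the trace class, so these pairs tend to zero weakly. By Mazur's theorem, for every $n_0$ there are finite convex combinations
\[
C_a=\sum_{n\ge n_0}t_nS_n^a\quad\mbox{with}\quad\|C_a-C_1\|\le\epsilon\qquad(a=1,2,3).
\]
Let $Q_F$ be the projection onto $F$. Taking $n_0\ge m$ large, we also get $\|(I-C_1)Q_F\|\le\epsilon$.

Choose a unit vector $f$ orthogonal to $F$ and to the range of $C_1$, and put $Q=Q_F+f\otimes f$. In the same way choose convex combinations $C_a'$, again with $n_0\ge m$, such that $\|C_a'-C_1'\|\le\epsilon$ and $\|(I-C_1')Q\|\le\epsilon$. Let $D_a=C_a'-C_a$. The terms with $i\le m$ cancel in $D_a$. Since $0\le C_a,C_a'\le I$, we have $\|D_a\|\le1$. Also $\|D_a-D_1\|\le2\epsilon$.

The self-adjoint operator $\Delta=D_1-f\otimes f$ satisfies
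\[
\Delta Q=(C_1'-I)Q+(I-C_1)Q_F,
\]
so $\|\Delta Q\|\le2\epsilon$. Put $D=f\otimes f+(I-Q)\Delta(I-Q)$. Then $Df=f$ and $D|_F=0$, and $D_1-D=\Delta Q+Q\Delta(I-Q)$ has norm at most $4\epsilon$.
\end{proof}

We now rotate two of the resolutions in opposite directions and take a second difference.

\begin{theorem}\label{T:three}
Let $\{E_i^a\}_{i=1}^\infty$, $a=1,2,3$, be resolutions and let $\epsilon>0$. There are unitaries $U_1=I,U_2,U_3$ with $\|U_a-I\|_{HS}<\epsilon$ such that $\{U_aE_i^aU_a^*\}_{a,i}$ is injective, and remains injective when any finitely many of its members are removed.
\end{theorem}

\begin{proof}
Let $\{g_n\}$ be a sequence of unit vectors, every tail of which is dense in the unit sphere. Fix $0<\theta_1<\min\{1,\epsilon/3\}$ and put $\theta_{n+1}=\theta_n^3/2$. Then $\sum_{l>n}\theta_l\le\theta_n^3$.

At stage $n$ we apply Lemma \ref{L:cutoff} to the three resolutions as they stand after the earlier stages, with
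\[
F=\spn\{g_n,e_1,\dots,e_n\},\qquad m=n,\qquad\eta=\theta_n^3.
\]
This gives $f_n$, $D_n$ and $D_{a,n}$. Let $R_n$ be the identity on $\{f_n,g_n\}^\perp$, with
\[
R_nf_n=\cos\theta_n\,f_n+\sin\theta_n\,g_n,\qquad R_ng_n=\cos\theta_n\,g_n-\sin\theta_n\,f_n.
\]
We end the stage by conjugating the second resolution by $R_n$ and the third by $R_n^*$. The plane of $f_n$ and $g_n$ reduces $D_n$, and $D_n$ equals $f_n\otimes f_n$ on it. Hence
\begin{equation}\label{E:second}
R_nD_nR_n^*+R_n^*D_nR_n-2D_n=2\sin^2\theta_n\,(g_n\otimes g_n-f_n\otimes f_n).
\end{equation}

Since $\|R_n-I\|\le\theta_n$ and $\|R_n-I\|_{HS}\le\sqrt2\,\theta_n$, the limits $U_2=\lim R_n\cdots R_1$ and $U_3=\lim R_n^*\cdots R_1^*$ exist, and $\|U_a-I\|_{HS}\le3\theta_1<\epsilon$. Let $O_n$ and $O_n'$ be the products of the rotations applied after stage $n$ to the second and the third resolution. Both are within $\theta_n^3$ of $I$. The operator
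\[
L_n=O_nR_nD_{2,n}R_n^*O_n^*+O_n'R_n^*D_{3,n}R_nO_n'^*-2D_{1,n}
\]
is a finite linear combination of the $U_aE_i^aU_a^*$ with $i>n$. It differs from the left side of \eqref{E:second} by at most $8\theta_n^3$. As $2\sin^2\theta_n\ge\theta_n^2$, we get
\begin{equation}\label{E:approx}
\Big\|\frac{L_n}{2\sin^2\theta_n}-(g_n\otimes g_n-f_n\otimes f_n)\Big\|\le8\theta_n.
\end{equation}

Let $X$ be self-adjoint and trace class, with $\tr(XU_aE_i^aU_a^*)=0$ for all but finitely many $(a,i)$. Then $\tr(XL_n)=0$ for large $n$, so $\ip{Xg_n}{g_n}-\ip{Xf_n}{f_n}\to0$ by \eqref{E:approx}. The vectors $f_n$ tend to zero weakly and $X$ is compact. Therefore $\ip{Xg_n}{g_n}\to0$. By the choice of $\{g_n\}$, this gives $\ip{Xg}g=0$ for every unit vector $g$, and so $X=0$.
\end{proof}

\begin{corollary}\label{C:fusion}
Fix three tight fusion frames $\{(W_i^a,v_i^a)\}_i$, $a=1,2,3$, for $\ell^2$ with finite dimensional subspaces. For a norm dense $G_\delta$ set of triples of unitaries, the subspaces $\{U_aW_i^a\}_{a,i}$ do phase retrieval.
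\end{corollary}

\begin{proof}
Let $\{E_i^a\}$ be the corresponding resolutions. For $n,p,q\in\NN$, consider the triples for which there is a self-adjoint $X$ of trace norm at most one with
\[
|\ip{Xe_p}{e_q}|\ge1/n\quad\mbox{and}\quad\tr(XU_aE_i^aU_a^*)=0\mbox{ for all }a,i.
\]
This set is norm closed, because the unit ball of the trace class is weak$^*$ sequentially compact and each $U_aE_i^aU_a^*$ is a compact operator depending continuously on $U_a$. The triples giving an injective family are those outside all of these sets, so they form a $G_\delta$. They are dense, since Theorem \ref{T:three} applies to any unitary images of the three resolutions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}(1)]
Adding vectors preserves phase retrieval, so we may take $k=3$. The first statement is Corollary \ref{C:fusion} for the lines spanned by the $e_i$. The second follows from Theorem \ref{T:three}, because $\sum_i\|U\phi_i-\phi_i\|^2=\|U-I\|_{HS}^2$ for every orthonormal basis $\{\phi_i\}$.
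\end{proof}

We also obtain a positive counterpart of the non-density theorems of \cite{ACHR,BCCHT}.

\begin{corollary}
Let $\Phi$ be a frame containing three disjoint subfamilies, each a tight frame for $\ell^2$. Among all sequences $\Psi$ with $d(\Phi,\Psi)<\infty$, those doing phase retrieval, and hence those doing norm retrieval, are dense for $d$.
\end{corollary}

\begin{proof}
Theorem \ref{T:three} gives $\Phi'$ with $d(\Phi,\Phi')<\epsilon$ which does phase retrieval after any finite deletion. Replace its first $m$ vectors by those of $\Psi$. For large $m$ the result is within $2\epsilon$ of $\Psi$.
\end{proof}

\begin{example}
The dimensions in Corollary \ref{C:fusion} may grow as fast as we like, but we cannot allow infinite dimensions in general. Any pair $\{W,W^\perp\}$ is a tight fusion frame. Finitely many subspaces $W_i$ never do phase retrieval in $\ell^2$: given $x\ne0$, choose $y\ne0$ orthogonal to $x$ and to every $P_{W_i}x$, and compare $x+y$ with $x-y$.
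\end{example}

\section{Norm retrievable frames are nowhere dense}\label{s:nowhere}

Failure of norm retrieval is not by itself stable under perturbation, even for $2n-2$ vectors in $\RR^n$.

\begin{example}
In $\RR^3$ the frame $\{e_1,\,e_1+te_2,\,e_1+e_2,\,e_3\}$ does norm retrieval for $0<t<1$, since its first three vectors do phase retrieval in their plane. For $t=0$ it fails, by Lemma \ref{L:cp} with $x=e_2$ and $y=e_1-e_2$. So the perturbation theorem in \cite[Section 4]{ACHR} needs a further hypothesis, such as linear independence of the two halves of the partition. The non-density conclusion of that paper is not affected.
\end{example}

In $\ell^2$ we can always make the two halves independent by a small perturbation. The partition below comes from the gliding hump argument of \cite{CCD}.

\begin{proof}[Proof of Theorem \ref{T:nowhere}]
Every bounded operator $T$ on $\ell^2$ is the analysis operator of a Bessel sequence $\{\phi_i\}$. Fix $T$ and $\epsilon>0$. We choose orthonormal vectors $x_n$ and integers $0=m_0<m_1<\cdots$ as follows. First take $x_n$ orthogonal to the earlier $x_l$ and to all $\phi_i$ with $i\le m_{n-1}$. Then take $m_n$ so that $\sum_{i>m_n}|\ip{x_n}{\phi_i}|^2<2^{-n}\epsilon^2$.

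Let $S_1$ be the union of the intervals $(m_{n-1},m_n]$ with $n$ even, and let $S_2=\NN\setminus S_1$. Let $H_1$ and $H_2$ be the closed spans of the $x_n$ with $n$ odd and with $n$ even. Then $P_{S_a}T$ has norm at most $\epsilon$ on $H_a$. Define $A_a:\ell^2\to\ell^2(S_a)$ to be $P_{S_a}T$ on $H_a^\perp$. On the infinite dimensional space $H_a$, let $A_a$ be any operator of norm $\epsilon$ which maps onto $\ell^2(S_a)$ and has a nonzero kernel. Then $A_a$ is surjective, $\ker A_a\ne0$, and $\|A_a-P_{S_a}T\|\le2\epsilon$.

If the two kernels are orthogonal, choose a unit vector in each, and compose $A_1$ with a small nontrivial rotation in their plane. So we may assume that the kernels are not orthogonal and that $\|A_a-P_{S_a}T\|\le3\epsilon$.

Surjectivity is an open condition, and the projection $I-A^*(AA^*)^{-1}A$ onto the kernel of a surjective operator $A$ depends continuously on $A$. Hence, for every $T'$ near the operator with blocks $A_1$ and $A_2$, the kernels of $P_{S_1}T'$ and $P_{S_2}T'$ are not orthogonal. By Lemma \ref{L:cp} the corresponding sequences fail norm retrieval. This proves the first statement. The others follow because the frames, and the unions of $k$ Riesz bases, form open sets of Bessel sequences.
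\end{proof}

\begin{remark}
This argument cannot be carried out inside $\mathcal B_2$. Split the union of two orthonormal bases into two parts. A nonzero vector orthogonal to the first part has two different expansions in the second part. So the analysis operator of the second part is not surjective. In the next two sections the partition has to depend on the perturbation.
\end{remark}

\section{Singular submatrices}\label{s:minors}

In this section the scalars are real. We call a matrix \textbf{doubly singular} if both it and its transpose have a nonzero square summable null vector.

\begin{theorem}\label{T:minor}
There are a bounded infinite real matrix $M_0$ and $\delta>0$ such that every real matrix $M$ with $\|M-M_0\|\le\delta$ has a doubly singular principal submatrix. The submatrix can be taken to be Fredholm of index zero.
\end{theorem}

The rows and columns of $M_0$ will be divided into finite levels of rapidly growing size. We select indices one level at a time, and drive a Schur complement to zero. A perturbation may cancel the influence of the next level for one selection. We therefore keep three selections with almost the same Schur complement, and show that it cannot do so for all three.

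We need a standard fact about subspaces of flat vectors.

\begin{lemma}\label{L:flat}
For every $p$ and all large $N$ there is a linear isometry $V:\RR^p\to\RR^N$ such that, for every $z$, at most $N/100$ indices $j$ satisfy $\sqrt N|(Vz)_j|<\|z\|/200$.
\end{lemma}

\begin{proof}
Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\RR^p$. Let $\chi:\RR\to[0,1]$ be continuous, equal to $1$ on $[-\frac1{100},\frac1{100}]$ and to $0$ off $[-\frac1{90},\frac1{90}]$. For unit $u$, the mean of $\chi(\ip{g_1}u)$ is less than $0.009$. We apply the uniform law of large numbers on the unit sphere. Almost surely, for all large $N$ and all unit $u$, the vector $Gu=\{\ip{g_j}u\}_{j\le N}$ satisfies $0<\|Gu\|\le2\sqrt N$ and has at most $N/100$ coordinates of modulus below $1/100$. Let $V$ be any isometry onto the range of $G$.
\end{proof}

We now define $M_0$. Put
\[
\lambda=10^{-5},\quad\delta=\lambda^2,\quad a_1=\tfrac14,\quad a_{n+1}=10^{-13}a_n^3,\quad d_n=10^{-5}a_n^4.
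\]
Choose, in order, multiples $N_n$ of $100$ such that $N_n\ge10^3/d_{n+1}$ and such that, for $n\ge2$, Lemma \ref{L:flat} holds with $p=N_{n-1}$ and $N=N_n$. Let $\Lambda$ be the disjoint union of sets $\Lambda_n$ with $|\Lambda_n|=N_n$. Let $V$ be the isometry of $\ell^2(\Lambda)$ which maps each $\ell^2(\Lambda_n)$ into $\ell^2(\Lambda_{n+1})$ as in Lemma \ref{L:flat}. Let $w_0$ equal $N_1^{-1/2}$ on $\Lambda_1$ and zero elsewhere. With the index set $\{0\}\cup\Lambda$, put
\[
K_0=\lambda(V+V^*),\qquad M_0=\begin{pmatrix}\frac32d_1&w_0^*\\ w_0&I-K_0\end{pmatrix}.
\]

For the rest of the section we fix
\[
M=\begin{pmatrix}\mu&v^*\\ w&I-K\end{pmatrix},\qquad\|M-M_0\|\le\delta.
\]
Then $\|K\|\le3\lambda$. For $S\subset\Lambda$ define
\[
x(S)=(I-KP_S)^{-1}w,\quad y(S)=(I-K^*P_S)^{-1}v,\quad D(S)=\mu-\ip{P_Sx(S)}v.
\]
Both $x(S)$ and $y(S)$ have norm at most $2$.

\begin{lemma}\label{L:schur}
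Let $S,A\subset\Lambda$ be disjoint.
\begin{enumerate}
\item If $D(S)=0$, the principal submatrix of $M$ on $\{0\}\cup S$ is doubly singular and Fredholm of index zero.
\item $x(S\cup A)-x(S)=RP_Ax(S)$ for an operator $R$ with $\|R\|\le4\lambda$ and $\|R-K_0\|\le11\lambda^2$. The same holds for $y$.
\item $D(S)-D(S\cup A)=\ip{P_Ax(S\cup A)}{y(S)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $P,x,y$ for $P_S,x(S),y(S)$, and $P',x'$ for $P_{S\cup A},x(S\cup A)$. Thus $x=w+KPx$ and $y=v+K^*Py$.

(1) The submatrix sends $(1,-Px)$ to $(D(S),0)$. We have
\[
\ip{Py}w=\ip{Py}{x}-\ip{Py}{KPx}=\ip{Px}v,
\]
so its transpose sends $(1,-Py)$ to $(D(S),0)$ too. The index is zero because $I-K_{S,S}$ is invertible.

(2) Since $(I-KP')(x'-x)=KP_Ax$, we may take $R=(I-KP')^{-1}K$. Then $\|R\|\le3\lambda/(1-3\lambda)$ and $\|R-K\|\le9\lambda^2/(1-3\lambda)\le10\lambda^2$. For $y$, use $K^*$ and $K_0^*=K_0$.

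(3) We have $K(P'x'-Px)=x'-x$. Hence
\[
D(S)-D(S\cup A)=\ip{P'x'-Px}{(I-K^*P)y}=\ip{P'x'-Px-P(x'-x)}y,
\]
which is $\ip{P_Ax'}y$.
\end{proof}

For $j\in\Lambda_n$ put $X_j(S)=\sqrt{N_n}\,x_j(S)$ and $Y_j(S)=\sqrt{N_n}\,y_j(S)$. We will often use Chebyshev's inequality in the form
\begin{equation}\label{E:cheb}
\#\{j\in\Lambda_n:\sqrt{N_n}\,|z_j|>t\}\le N_n\|z\|^2/t^2.
\end{equation}
For $s=\pm1$, we say that $j$ is \textbf{$(\alpha,\beta,s)$-good for $S$} if
\[
\alpha\le|X_j(S)|\le\beta,\qquad\alpha\le|Y_j(S)|\le\beta,\qquad sX_j(S)Y_j(S)>0.
\]
A supply of good indices lets us move $D$ by a prescribed amount with high precision.

\begin{lemma}\label{L:run}
Let $N=N_n$, $0<a\le1$ and $S\subset\Lambda$. Let $B\subset\Lambda_n\setminus S$ consist of at least $N/100$ indices which are $(a,21,s)$-good for $S$. If $1/N\le h\le10^{-4}a^4$, then there is $A\subset B$ with
\[
h\le s\big(D(S)-D(S\cup A)\big)\le h+\frac{10^3}N,\qquad 10^{-3}hN\le|A|\le\frac{9hN}{a^2}.
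\]
Moreover, every $A\subset B$ satisfies
\begin{equation}\label{E:drift}
\|x(S\cup A)-x(S)\|^2\le\frac{|A|}N,\qquad\|y(S\cup A)-y(S)\|^2\le\frac{|A|}N.
\end{equation}
\end{lemma}

\begin{proof}
Lemma \ref{L:schur}(2) gives \eqref{E:drift}, because $21\cdot4\lambda<1$.

Start with $A=\emptyset$. Call $j\in B\setminus A$ available if $X_j(S\cup A)$ and $Y_j(S\cup A)$ are within $a/2$ of $X_j(S)$ and $Y_j(S)$. By Lemma \ref{L:schur}(2) and (3), adding $j$ to $A$ lowers $sD(S\cup A)$ by
\[
\frac{1+r}N\,sX_j(S\cup A)Y_j(S\cup A),\qquad\mbox{where }|r|\le4\lambda.
\]
For available $j$ this lies between $a^2/(8N)$ and $10^3/N$. We add available indices one at a time until the total decrease first reaches $h$.

Before that happens, $|A|<8hN/a^2$. By \eqref{E:cheb} and \eqref{E:drift}, the number of indices of $B$ which are used or unavailable is then at most
\[
|A|+\frac{8|A|}{a^2}\le\frac{72hN}{a^4}<\frac N{100}.
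\]
So the process can always continue. When it stops, the decrease is at most $h+10^3/N$, and $10^{-3}hN\le|A|\le8hN/a^2+1\le9hN/a^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:minor}]
We construct sets $S_1\subset S_2\subset\cdots$, with $S_n\subset\bigcup_{l<n}\Lambda_l$, and signs $s_n$, such that
\begin{enumerate}
\item[(a)] $d_n\le s_nD(S_n)\le2d_n$;
\item[(b)] at least $N_n/10$ indices of $\Lambda_n$ are $(2a_n,\infty,s_n)$-good for $S_n$.
\end{enumerate}
This suffices. Indeed, for $S=\bigcup_nS_n$ the projections $P_{S_n}$ tend strongly to $P_S$. The Neumann series then gives $x(S_n)\to x(S)$. So $D(S)=\lim D(S_n)=0$, and Lemma \ref{L:schur}(1) applies.

Take $S_1=\emptyset$ and $s_1=1$. Then $D(S_1)=\mu$, $x(S_1)=w$ and $y(S_1)=v$. Condition (a) holds since $\delta<d_1/2$. By \eqref{E:cheb}, all but $8\delta^2N_1$ indices of $\Lambda_1$ have $X_j(S_1),Y_j(S_1)\ge1/2$, which gives (b).

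Assume that $S_n$ and $s=s_n$ have been found. Write $a,d,N$ for $a_n,d_n,N_n$, and $a',d',N'$ for $a_{n+1},d_{n+1},N_{n+1}$. Recall that $10^3/N\le d'$.

\emph{Step 1: three selections.} By \eqref{E:cheb}, at most $2N/100$ indices of $\Lambda_n$ have $|X_j(S_n)|>20$ or $|Y_j(S_n)|>20$. So (b) gives disjoint sets $B_1,\dots,B_4\subset\Lambda_n$, each consisting of $2N/100$ indices which are $(2a,20,s)$-good for $S_n$.

For $l=1,2,3$ apply Lemma \ref{L:run} to $S_n$ and $B_l$, with $h=sD(S_n)-4d'\in[d/2,2d]$. We get $A_l\subset B_l$ such that $S^l=S_n\cup A_l$ satisfies
\begin{equation}\label{E:sel}
3d'\le sD(S^l)\le4d',\qquad5\cdot10^{-9}a^4N\le|A_l|\le18\cdot10^{-5}a^2N.
\end{equation}

\emph{Step 2: one selection leaves many good indices in the next level.} The vectors $z_l=P_{A_l}x(S_n)$ are orthogonal, and $\|z_l\|^2\ge4a^2|A_l|/N\ge10^{-8}a^6$. Fix $l\ne m$ and put $\tau=\|z_l-z_m\|\ge10^{-4}a^3$. By Lemma \ref{L:schur}(2), the restriction of $x(S^l)-x(S^m)$ to $\Lambda_{n+1}$ is
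\[
\lambda V(z_l-z_m)+u,\qquad\|u\|\le11\lambda^2(\|z_l\|+\|z_m\|)\le16\lambda^2\tau.
\]
We apply Lemma \ref{L:flat} to the first term and \eqref{E:cheb} to $u$. For all but $2N'/100$ indices $j\in\Lambda_{n+1}$ we get
\[
|X_j(S^l)-X_j(S^m)|\ge\frac{\lambda\tau}{200}-160\lambda^2\tau\ge3\cdot10^{-12}a^3\ge6a'.
\]
The same argument applies to $Y_j$. There are three pairs $\{l,m\}$, so all six inequalities hold for at least $88N'/100$ indices $j$.

For such a $j$, at most one $l$ has $|X_j(S^l)|<3a'$, and at most one has $|Y_j(S^l)|<3a'$. So $j$ is $(3a',\infty,s')$-good for $S^l$, for some $l$ and some sign $s'$. There are six choices of $(l,s')$. We fix one which works for at least $14N'/100$ indices, and put $s_{n+1}=s'$.

\emph{Step 3: giving $D$ the sign $s'$.} By \eqref{E:cheb}, \eqref{E:drift} and \eqref{E:sel}, in passing from $S_n$ to $S^l$ one of $X_j,Y_j$ changes by more than $a$ for at most $2|A_l|/a^2<N/100$ indices $j\in\Lambda_n$. So at least $N/100$ indices of $B_4$ are $(a,21,s)$-good for $S^l$. Apply Lemma \ref{L:run} to $S^l$ and these indices, with
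\[
h=sD(S^l)-2d'\ \mbox{ if }s'=s,\qquad h=sD(S^l)+d'\ \mbox{ if }s'=-s.
\]
In both cases $d'\le h\le5d'$. Let $A$ be the resulting set and put $S_{n+1}=S^l\cup A$. Then $sD(S_{n+1})$ lies in $[d',2d']$ in the first case and in $[-2d',-d']$ in the second. This is (a).

We have $|A|/N\le45d'/a^2$. By \eqref{E:cheb} and \eqref{E:drift}, in passing from $S^l$ to $S_{n+1}$ one of $X_j,Y_j$ changes by more than $a'$ for at most
\[
\frac{90d'N'}{a^2a'^2}=90\cdot10^{-5}\Big(\frac{a'}a\Big)^2N'<\frac{N'}{100}
\]
indices $j\in\Lambda_{n+1}$. So at least $13N'/100$ indices are $(2a',\infty,s')$-good for $S_{n+1}$. This is (b).
\end{proof}

\section{Two orthonormal bases}\label{s:two}

The complex case of Theorem \ref{T:main}(2) is elementary, and we include it for completeness.

\begin{proposition}\label{P:complex}
No two orthonormal bases of complex $\ell^2$ do phase retrieval.
\end{proposition}

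\begin{proof}
If the bases agree up to order and scalars, this is clear. Otherwise there are $u$ in the first basis and $v$ in the second with $0<|\ip uv|<1$. Put $Z=I-2u\otimes u$ and $Z'=I-2v\otimes v$. The unitary $Z'Z$ has an eigenvector $x$ in the plane of $u$ and $v$. Then $y=Zx$ is a unimodular multiple of $Z'x$, so $x$ and $y$ give the same measurements in both bases. They are not proportional, because $Z$ and $Z'$ have no common eigenvector in this plane.
\end{proof}

From now on the scalars are real. We need one more preliminary result.

\begin{lemma}\label{L:small}
Let $T$ be a bounded matrix with infinitely many rows and infinitely many columns, and let $\epsilon>0$. There are infinite sets $R,C$ with infinite complements such that $\|T_{R,C}\|\le\epsilon$.
\end{lemma}

\begin{proof}
Every row and every column of $T$ tends to zero. So we can choose new rows and columns alternately in such a way that the $n$-th choice adds less than $2^{-n}\epsilon^2$ to the sum of the squares of the chosen entries. Then discard every second chosen row and column.
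\end{proof}

We are ready to finish the proof of the main theorem.

\begin{proof}[Proof of Theorem \ref{T:main}(2)]
By Proposition \ref{P:complex} we only need to treat the real case. The pair $(\{U_1e_i\},\{U_2e_i\})$ does phase retrieval exactly when $(\{e_i\},\{Ue_i\})$ does, where $U=U_1^*U_2$. The map $(U_1,U_2)\mapsto U$ is continuous and open, and pairs at finite quadratic distance give operators with compact difference. So it suffices to find an open dense set $\mathcal O$ of orthogonal operators with the following property: if $U\in\mathcal O$, $U'$ is orthogonal and $U'-U$ is compact, then $\{e_i\}\cup\{U'e_i\}$ fails phase retrieval.

For $L,J\subset\NN$, the block $U_{L,J}$ is invertible exactly when $U\ell^2(J)$ is the graph of a bounded operator from $\ell^2(L)$ to $\ell^2(L^c)$. That operator is
\[
\Gamma(U)=U_{L^c,J}\,(U_{L,J})^{-1}.
\]
Let $M_0$ and $\delta$ be as in Theorem \ref{T:minor}, and put $M_\infty=M_0\oplus M_0\oplus\cdots$. Let $\mathcal O$ be the set of orthogonal $U$ such that, for some $L$ and $J$, the block $U_{L,J}$ is invertible and $\Gamma(U)$ has a submatrix at distance less than $\delta$ from $M_\infty$, after its rows and columns are relabelled. This set is open.

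\emph{Step 1: $\mathcal O$ is dense.} Fix $U$ and $\epsilon>0$. By Lemma \ref{L:small} there are infinite sets $L,J$ with infinite complements such that $\|U_{L,J}\|\le\epsilon$. Let $B:\ell^2(J)\to\ell^2(L)$ be a surjective isometry and put $\Gamma_1=\epsilon^{-1}U_{L^c,J}B^{-1}$. By Lemma \ref{L:small} again, $\Gamma_1$ has a submatrix of norm at most one with infinitely many rows and columns. Replace this submatrix by $M_\infty$, and call the result $\Gamma_2$. Define $W:\ell^2(J)\to\ell^2$ by
\[
Wz=\epsilon Bz+\epsilon\Gamma_2Bz.
\]
Its range is the graph of $\Gamma_2$, and
\[
\|W-U|_{\ell^2(J)}\|\le2\epsilon+\epsilon\|\Gamma_2-\Gamma_1\|\le(3+\|M_0\|)\epsilon.
\]

Let $Q$ be the projection onto $U\ell^2(J)$. The projection $Q'=W(W^*W)^{-1}W^*$ onto the graph of $\Gamma_2$ satisfies $\|Q'-Q\|=O(\epsilon)$. For small $\epsilon$, let $Z$ be the orthogonal factor in the polar decomposition of the invertible operator $Q'Q+(I-Q')(I-Q)$. Then $ZQ=Q'Z$ and $\|Z-I\|=O(\epsilon)$. So $ZU\ell^2(J)$ is the graph of $\Gamma_2$, and $ZU\in\mathcal O$.

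\emph{Step 2: failure of phase retrieval.} Let $U\in\mathcal O$, with sets $L$ and $J$, and let $U'$ be orthogonal with $U'-U$ compact. By Lemma \ref{L:cp} it is enough to find nonzero vectors with disjoint supports,
\[
x\in U'\ell^2(J)\quad\mbox{and}\quad y\perp U'\ell^2(J).
\]
The block $U'_{L,J}$ is Fredholm of index zero. If it is not invertible, it has a null vector $z\ne0$, and its transpose has a null vector $y\ne0$. Then $x=U'z$ is supported in $L^c$, while $y$ is supported in $L$ and is orthogonal to $U'\ell^2(J)$.

Now assume that $U'_{L,J}$ is invertible, and put $\Gamma=\Gamma(U')$. Since $\Gamma-\Gamma(U)$ is compact, $\Gamma$ has a submatrix $M_\infty+\Delta+\Delta'$ with $\|\Delta\|<\delta$ and $\Delta'$ compact. The diagonal blocks of $\Delta'$ tend to zero in norm. So $\Gamma$ has a submatrix within $\delta$ of $M_0$. By Theorem \ref{T:minor} there are sets $R\subset L^c$ and $C\subset L$, and nonzero vectors $\xi\in\ell^2(C)$ and $\eta\in\ell^2(R)$, with
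\[
P_R\Gamma\xi=0\quad\mbox{and}\quad P_C\Gamma^*\eta=0.
\]
The vector $x=\xi+\Gamma\xi$ lies in the graph of $\Gamma$, which is $U'\ell^2(J)$, and $y=\eta-\Gamma^*\eta$ is orthogonal to this graph. Both are nonzero. Their supports lie in the disjoint sets $C\cup(L^c\setminus R)$ and $R\cup(L\setminus C)$.
\end{proof}

The topology in Theorem \ref{T:main}(2) cannot be replaced by the strong operator topology, which only tests finitely many basis vectors at a time.

\begin{example}\label{E:sot}
The orthogonal group of $\ell^2$ is a Polish space in the strong operator topology. Let $\mathcal C_{n,p,q}$ be the set of $U$ for which there are $x,y$ in the unit ball with $|x_py_q|\ge1/n$ and
\[
\ip x\phi\ip y\phi=0\quad\mbox{for all }\phi\in\{e_i\}\cup\{Ue_i\}.
\]
It is closed, by weak compactness of the ball. Consider the operators $U_m\oplus I$, where $m\ge p,q$ and $U_m$ is an orthogonal $m\times m$ matrix with no vanishing minor. They are strongly dense. None of them lies in $\mathcal C_{n,p,q}$, because $\{e_i,U_me_i\}_{i\le m}$ is full spark in $\RR^m$. Hence, in this topology, a dense $G_\delta$ set of $U$ gives pairs doing phase retrieval.
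\end{example}

\begin{remark}
Theorem \ref{T:main}(2) concerns perturbations which keep both bases orthonormal. We have not decided whether a generic real pair is a limit of phase retrievable frames that are not of this form, or whether finitely many added vectors can make it do phase retrieval. We also do not know whether the approximation in Theorem \ref{T:main}(1) is always possible with $\sum_i\|\phi_i-\psi_i\|$ small.
\end{remark}

\end{document}
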